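# Polymatroids with Side Constraints, Submodularity Gaps, and Two-Supplier Replenishment Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Zhang proved that the maximum of a separable concave function over a polymatroid is submodular in the index set, and deduced that joint replenishment games are submodular. We determine how much of this survives under weaker hypotheses. Our measure is the submodularity gap, the best factor within which a submodular function approximates the optimal value. We assume that the terms of the objective are continuous, nondecreasing and zero at the origin. With $n$ variables and $1\le k=o(\ln n)$ additional packing constraints, the worst-case gap is

$$(1+o(1))\,\frac{\ln n}{\ln\big((\ln n)/k\big)}.$$

Thus one side constraint already rules out every constant factor. Without side constraints, the worst-case gap in the objective parameters is $(1+o(1))\ln n/\ln\ln n$ when each term is nondecreasing in its parameter but need not be supermodular. Finally, suppose that $n$ retailers choose between two suppliers, one with a submodular setup cost and one with major and minor setup costs, and that holding costs may depend on the supplier. The resulting game has worst-case gap $\Theta(\sqrt{\ln n/\ln\ln n})$.

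**Key Words:** Polymatroid Optimization, Side Constraints, Submodularity Gap, Joint Replenishment Games

## 1 Introduction

Firms that order together must agree on how to divide the cost. Agreement is easiest when the cost of a coalition is a submodular function of its members, because stable allocations then exist and can be computed greedily (Shapley [10]).

Anily and Haviv [1] established this property for the joint replenishment game under power-of-two policies, with major and minor setup costs. He, Zhang and Zhang [7] extended it to every normalized, nondecreasing, submodular setup cost. They did so by studying the maximum of a separable concave function over a polymatroid. This maximum is submodular in the set of terms included in the objective. It is also submodular in the parameters of those terms, provided that each term is supermodular in its variable and parameter and concave in each.

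We ask how far these results can be extended. A model may contain a budget in addition to the polymatroid. A parameter may describe efficiency, so that raising it lowers the need for a resource. Retailers may have a second supplier. A three-variable example shows that even one extra constraint can destroy exact submodularity. Such an example leaves open whether some submodular function stays within a constant factor of the optimal value. If one did, allocation rules and algorithms for submodular functions could still be used at a bounded loss.

We show that no constant factor is possible in any of these three situations, and we find the worst-case growth in each. Throughout, the terms of the objective are continuous, concave, nondecreasing and zero at the origin.

*First*, consider $n$ variables and $k$ side constraints with nonnegative coefficients. For $1\le k\le\ln n$, the worst-case factor has order $\ln n/\ln(1+(\ln n)/k)$. The leading constant is exactly one when $k=o(\ln n)$. The lower bound uses only a linear objective and a partition matroid, while the upper bound covers all polymatroids. For $\ln n\le k\le n^{o(1)}$ the factor is $k^{1-o(1)}$.

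*Second*, if there are no side constraints and supermodularity of the terms is replaced by monotonicity in the parameter, the factor is $(1+o(1))\ln n/\ln\ln n$.

*Third*, adding a second supplier with major and minor setup costs and its own holding cost rates gives the joint replenishment game a worst-case factor of $\Theta(\sqrt{\ln n/\ln\ln n})$.

Work on parametric optimization since [7], such as Chen, Long and Qi [4], has identified constraint structures that preserve supermodularity exactly. The approximate notion that we use is the submodularity gap of Böhm, Byrka, Lewandowski and Marcinkowski [3], whose paper is the closest to ours. They proved a gap of $\Theta(\log n)$ for Steiner trees. Using a construction of Fotakis [6], they also proved a lower bound of $\Omega(\log n/\log\log n)$ for facility location, with a growing number of facilities. Patton, Russo and Singla [9] placed the worst-case gap of symmetric norms between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For general packing regions the gap can be $\Omega(\sqrt n)$ [2].

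Our lower bounds adapt the level-by-level accumulation of marginal values in [3, 9], and summing over geometric scales also appears in [9]. What is new here is that one constraint beyond a polymatroid forces an unbounded gap, together with a matching approximation for every polymatroid that gives the dependence on $k$ and the leading constant.

Section 2 contains the results on polymatroid optimization. Section 3 applies them to the two-supplier game, and Section 4 lists what remains open.

## 2 Submodularity Gaps in Polymatroid Optimization

We write $[m]=\{1,\dots,m\}$, and use $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $W$ on a sublattice of $\mathbb R^d$ is *submodular* if $W(x\vee y)+W(x\wedge y)\le W(x)+W(y)$ for all $x,y$. Sets are identified with their indicator vectors.

A *rank function* on a finite set $E$ is a nondecreasing submodular set function $z$ with $z(\emptyset)=0$. We put $z_i=z(\{i\})$ and denote the associated polymatroid by

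$$P(z,E)=\Big\{x\in\mathbb R_+^E:\ \sum_{i\in A}x_i\le z(A)\ \text{ for all }A\subseteq E\Big\}.$$

Convergent sums of rank functions are rank functions. So is the minimum of a rank function and a nonnegative constant.

For a nonnegative function $F$ on a sublattice, the *submodularity gap* is

$$\operatorname{gap}(F)=\inf\{\alpha\ge1:\ F\le W\le\alpha F\text{ for some submodular }W\}.$$

We do not require $W$ to be monotone or efficiently computable.

For $0<\theta\le1$, let $\mathcal F_\theta$ consist of the continuous, nondecreasing, concave functions $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ and

$$f(tx)\ge t^\theta f(x)\qquad\text{for all }x\ge0,\ 0\le t\le1.\tag{1}$$

For $\theta=1$, condition (1) follows from concavity. The case $\theta=1/2$ will cover inventory costs.

We use two results from [7].

**Lemma 1** ([7], Theorems 1 and 3). *Let $z$ be a rank function on $E$.*

*(i) For every $u\in\mathbb R_+^E$, the function $w\mapsto\max\{w^{\mathrm T}x:x\in P(z,E),\ x\le u\}$ is submodular on $\mathbb R^E$.*

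*(ii) If $f_i\in\mathcal F_1$ for all $i$, then $A\mapsto\max\{\sum_{i\in A}f_i(x_i):x\in P(z,E)\}$ is a rank function.*

In [7], the submodularity in (ii) is stated for concave functions on $\mathbb R$. The version above follows by interpolating each $f_i$ piecewise linearly on $[0,z_i]$ and passing to the limit.

**Example 1.** Take the polymatroid $\{x\ge0:x_1+x_2\le1,\ x_3\le1\}$ and add the constraint $x_2+x_3\le1$. The maximum of $\sum_{i\in A}x_i$ is $1$ for $A=\{2\},\{1,2\},\{2,3\}$, and is $2$ for $A=\{1,2,3\}$. It is therefore not submodular.

All our lower bounds come from the next lemma. It considers a chain of increments that adds little value when applied to one argument, although each increment is valuable when applied to many arguments at once.

**Lemma 2.** *Let $Y\subseteq\mathbb R_+^d$ be a sublattice containing $0$, and let $F:Y^m\to\mathbb R_+$ be invariant under permutations of its $m$ arguments. Omitted arguments are understood to be $0$. Let $0=a_0\le a_1\le\dots\le a_L$ be a random chain in $Y$ with finitely many outcomes. Suppose that the following hold for some $\eta>0$ and $\zeta\ge0$.*

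*(i) $F(a_L)\le\eta L$ in every outcome.*

*(ii) For each $t\in[L]$ there are $q\in[m]$ and jointly distributed chains $a^1,\dots,a^q$, each with the distribution of $a$, such that in every outcome*

$$F(a^1_t,\dots,a^q_t)\ge q,\qquad F(a^1_{t-1},\dots,a^q_{t-1})\le\zeta q.$$

*Then $\operatorname{gap}(F)\ge1/(\eta+\zeta)$.*

*Proof.* Let $W$ be submodular with $F\le W\le\alpha F$. By averaging over permutations of the arguments, we may assume that $W$ is invariant under them.

Fix $t$ and the chains in (ii), and put

$$X_g=(a^1_t,\dots,a^g_t,a^{g+1}_{t-1},\dots,a^q_{t-1}),\qquad 0\le g\le q.$$

Let $Z_g$ have $a^g_t$ in position $g$ and zeros elsewhere. Then $X_{g-1}\vee Z_g=X_g$, while $X_{g-1}\wedge Z_g$ has $a^g_{t-1}$ in position $g$ and zeros elsewhere. Submodularity and symmetry give

$$W(X_g)-W(X_{g-1})\le W(a^g_t)-W(a^g_{t-1}).$$

The left sides add up to at least $q-\alpha\zeta q$. Taking expectations and dividing by $q$, we obtain

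$$\mathbb E[W(a_t)-W(a_{t-1})]\ge1-\alpha\zeta.$$

Now sum over $t$. Since $W(0)\ge0$, condition (i) yields $\alpha\eta L\ge L(1-\alpha\zeta)$. $\square$

### 2.1 Optimizing under a Few Side Constraints

Let $C$ be a nonnegative matrix with columns indexed by $E$. For $A\subseteq E$, define

$$\begin{aligned}h(A)=\ \max\quad&\sum_{i\in A}f_i(x_i)\\ \text{s.t.}\quad&x\in P(z,E),\quad Cx\le\mathbf 1.\end{aligned}\tag{2}$$

Let $\gamma_\theta(n,k)$ be the supremum of $\operatorname{gap}(h)$ over all instances in which $|E|\le n$, the matrix $C$ has at most $k$ rows, and every $f_i$ belongs to $\mathcal F_\theta$. Our main result is the following.

**Theorem 1.** *Fix $\theta\in(0,1]$. For $1\le k\le\ln n$, put*

$$\lambda=\frac{\ln n}{k},\qquad\Lambda=\frac{\ln n}{\ln(1+\lambda)}.$$

*Then $\gamma_\theta(n,k)=\Theta(\Lambda^\theta)$, with constants depending only on $\theta$. Moreover,*

$$\gamma_\theta(n,k)=(1+o(1))\,\Lambda^\theta\qquad\text{as }\lambda\to\infty.$$

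*The lower bounds hold with $f_i(x)=x^\theta$ and $z$ the rank function of a partition matroid.*

We derive the theorem from two finite bounds. The first is the example.

**Lemma 3.** *For integers $k,L\ge1$ and $b\ge2$, there is an instance of (2) with $k^2Lb^{L-1}$ variables, $k$ side constraints, a partition matroid and $f_i(x)=x^\theta$, such that*

$$\frac1{\operatorname{gap}(h)}\le\frac1{L^\theta}+\frac1{k^\theta(b^\theta-1)}.$$

*Proof.* Let $m=kb^{L-1}$ and $E=[m]\times\mathbb Z_k\times[L]$. The variable $x_{g,r,t}\ge0$ belongs to group $g$, uses resource $r$, and has level $t$. The constraints are

$$\sum_{r,t}x_{g,r,t}\le1\quad(g\in[m]),\qquad\quad\sum_{g,t}\frac{x_{g,r,t}}{b^{t-1}}\le1\quad(r\in\mathbb Z_k).$$

The first family describes the polymatroid in which $z(A)$ counts the groups that meet $A$. The second consists of the side constraints.

We view $h$ as a symmetric function of $m$ subsets of $\mathbb Z_k\times[L]$, one for each group. Choose $r_1,\dots,r_L$ independently and uniformly from $\mathbb Z_k$, and let $a_t=\{(r_s,s):s\le t\}$. The $L$ variables of $a_L$ lie in one group, so their sum is at most one. By concavity, $h(a_L)\le L^{1-\theta}$. Thus condition (i) of Lemma 2 holds with $\eta=L^{-\theta}$.

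Fix $t$ and put $q=kb^{t-1}$. For $g\in[q]$, obtain $a^g$ from $a$ by replacing $r_t$ with $r_t+g$ modulo $k$. Each $a^g$ has the distribution of $a$. Every resource is used by exactly $b^{t-1}$ of the $q$ variables $x_{g,r_t+g,t}$, and these variables lie in different groups. Setting them to one and all others to zero is feasible. Hence $h(a^1_t,\dots,a^q_t)\ge q$.

For $s<t$, the $q$ variables $x_{g,r_s,s}$ all use the same resource, so their sum is at most $b^{s-1}$. By concavity, they contribute at most $q(b^{s-1}/q)^\theta=q(kb^{t-s})^{-\theta}$ to the objective. Summing over $s<t$ gives

$$h(a^1_{t-1},\dots,a^q_{t-1})\le\frac{q}{k^\theta(b^\theta-1)}.$$

Lemma 2 completes the proof. $\square$

For the upper bound, we cut each $f_i$ into pieces according to the value earned per unit of side resources. Among pieces that earn at nearly the same rate, the side constraints act like a cap on the objective value, and such a cap preserves submodularity.

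**Lemma 4.** *Let $b>1$ and $\kappa=kb^2/(b-1)$. If $M>\kappa$ is an integer with $b^M\ge nM$, then*

$$\gamma_\theta(n,k)\le\frac{(M+1)^\theta}{1-\kappa/M}.$$

*Proof.* Consider an instance of (2) and write $P=P(z,E)$. Let $c_i$ be the sum of column $i$ of $C$. For $x\ge0$,

$$c^{\mathrm T}x\le1\ \Longrightarrow\ Cx\le\mathbf 1\ \Longrightarrow\ c^{\mathrm T}x\le k.\tag{3}$$

*Step 1: the approximating function.* Put $\delta_i=\min\{z_i,1/(nc_i)\}$, where $1/0=\infty$. For $j\in\mathbb Z$, let $u_{i,j}$ be the largest maximizer of $f_i(x)-b^jc_ix$ on $[\delta_i,z_i]$. Then $u_{i,j+1}\le u_{i,j}$. By concavity, every difference quotient of $f_i$ is at least $b^jc_i$ on $[\delta_i,u_{i,j}]$, and at most $b^{j+1}c_i$ on $[u_{i,j+1},z_i]$.

For $y\ge0$, define

$$f_{i,*}(y)=f_i(\min\{y,\delta_i\}),\qquad f_{i,j}(y)=f_i(\min\{u_{i,j+1}+y,\ u_{i,j}\})-f_i(u_{i,j+1}).$$

These functions belong to $\mathcal F_1$, and

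$$f_{i,j}(y)\le b^{j+1}c_iy\quad(y\ge0),\qquad f_{i,j}(y)\ge b^jc_iy\quad(0\le y\le u_{i,j}-u_{i,j+1}).\tag{4}$$

For $j\in\mathbb Z\cup\{*\}$, let $G_j(A)=\max_{y\in P}\sum_{i\in A}f_{i,j}(y_i)$. Set

$$W_j(A)=\min\{kb^{j+1},G_j(A)\}\quad(j\in\mathbb Z),\qquad W(A)=G_*(A)+\sum_{j\in\mathbb Z}W_j(A).$$

We claim that

$$i\in A\ \text{ and }\ u_{i,j}>\delta_i\quad\Longrightarrow\quad b^j\le n\,h(A).\tag{5}$$

Indeed, in this case $\delta_i<z_i$, so $\delta_i=1/(nc_i)$. Concavity gives $f_i(\delta_i)/\delta_i\ge b^jc_i$, that is, $f_i(\delta_i)\ge b^j/n$. The vector with $\delta_i$ in coordinate $i$ and zeros elsewhere is feasible in (2), which proves (5).

If $W_j(A)>0$, then $u_{i,j}>u_{i,j+1}\ge\delta_i$ for some $i\in A$. By (5), $W_j(A)$ therefore vanishes whenever $b^j>n\,h(A)$. Since also $W_j(A)\le kb^{j+1}$, the series converges. By Lemma 1(ii), $W$ is a rank function.

*Step 2: $h\le W$.* By (5), $u_{i,j}=\delta_i$ for all large $j$. Also $f_i(u_{i,j})\ge f_i(z_i)-b^jc_iz_i$, so $f_i(u_{i,j})\to f_i(z_i)$ as $j\to-\infty$. For $0\le x_i\le z_i$, telescoping now gives

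$$\begin{aligned}f_i(x_i)&=f_{i,*}(x_i)+\sum_{j\in\mathbb Z}\big[f_i(\min\{x_i,u_{i,j}\})-f_i(\min\{x_i,u_{i,j+1}\})\big]\\&\le f_{i,*}(x_i)+\sum_{j\in\mathbb Z}f_{i,j}(x_i).\end{aligned}$$

Let $x$ be optimal in (2). Since $x\in P$, we have $\sum_{i\in A}f_{i,j}(x_i)\le G_j(A)$ for every $j\in\mathbb Z\cup\{*\}$. For $j\in\mathbb Z$, the same sum is at most $kb^{j+1}$ by (3) and (4). Hence $h(A)\le W(A)$.

*Step 3: the upper bound on $W$.* Fix $A$ with $W(A)>0$, and put

$$\tau=W(A)/M,\qquad J=\{j\in\mathbb Z:\ b^j>\tau,\ W_j(A)>0\}.$$

Every $j\in J$ satisfies $\tau<b^j\le n\,h(A)\le nM\tau\le b^M\tau$. Thus $|J|\le M$. The terms with $b^j\le\tau$ add up to at most $\sum_{b^j\le\tau}kb^{j+1}\le\kappa\tau$. Therefore

$$G_*(A)+\sum_{j\in J}W_j(A)\ge(1-\kappa/M)\,W(A).\tag{6}$$

We now combine solutions for the terms on the left of (6) into one feasible solution of (2). Choose $y^*\in P$ attaining $G_*(A)$, supported on $A$, with $y_i^*\le\delta_i$ for all $i$. Then $c^{\mathrm T}y^*\le1$.

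For $j\in J$, take a maximizer for $G_j(A)$ that is supported on $A$ and whose $i$th coordinate is at most $u_{i,j}-u_{i,j+1}$. By continuity, we can scale it down to a vector $y^j\in P$ with $\sum_{i\in A}f_{i,j}(y^j_i)=W_j(A)$. By (4),

$$c^{\mathrm T}y^j\le W_j(A)/b^j\le W_j(A)/\tau.$$

Let $y=y^*+\sum_{j\in J}y^j$. This is a sum of at most $M+1$ points of $P$, and $c^{\mathrm T}y\le1+W(A)/\tau=M+1$. Since $P$ is convex and contains $0$, the vector $y/(M+1)$ is feasible in (2).

For each $i$, the intervals $[0,y_i^*]$ and $[u_{i,j+1},\,u_{i,j+1}+y_i^j]$, $j\in J$, have disjoint interiors and total length $y_i$. Moving an interval to the left cannot decrease the increment of a concave function across it. Moving these intervals until they fill $[0,y_i]$ shows that

$$f_i(y_i)\ge f_{i,*}(y_i^*)+\sum_{j\in J}f_{i,j}(y_i^j).$$

Together with (1) and (6), this yields

$$h(A)\ge\sum_{i\in A}f_i\Big(\frac{y_i}{M+1}\Big)\ge\frac{\sum_{i\in A}f_i(y_i)}{(M+1)^\theta}\ge\frac{1-\kappa/M}{(M+1)^\theta}\,W(A).\qquad\square$$

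One choice of parameters works for all $n$ and $k\ge1$. Take $b=2$ and $M=8k+2\lceil\log_2n\rceil$. Then $\kappa=4k\le M/2$. Also $2^{M/2}\ge\max\{n,M\}$, so $2^M\ge nM$. Consequently,

$$\gamma_\theta(n,k)\le2\big(8k+2\lceil\log_2n\rceil+1\big)^\theta.\tag{7}$$

*Proof of Theorem 1.* First let $\lambda\to\infty$. Since $\lambda\le\ln n$, both $n$ and $\Lambda$ tend to infinity. Fix $\varepsilon\in(0,1)$.

For the lower bound, apply Lemma 3 with $b=\lceil\lambda\rceil$ and $L=\lfloor(1-\varepsilon)\ln n/\ln b\rfloor$. The number of variables is eventually at most $(\ln n)^3n^{1-\varepsilon}\le n$. We have $L\sim(1-\varepsilon)\Lambda=o(\ln n)$, whereas $k^\theta(b^\theta-1)\sim(\ln n)^\theta$. Hence

$$\gamma_\theta(n,k)\ge(1-o(1))(1-\varepsilon)^\theta\Lambda^\theta.$$

For the upper bound, apply Lemma 4 with $b=\lambda/(\ln\lambda)^2$ and $M=\lceil(1+\varepsilon)\ln n/\ln b\rceil$. Here $M\sim(1+\varepsilon)\Lambda$, and eventually $b^M\ge n^{1+\varepsilon}\ge nM$. Moreover, $\kappa\sim\ln n/(\ln\lambda)^2=o(M)$. Hence

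$$\gamma_\theta(n,k)\le(1+o(1))(1+\varepsilon)^\theta\Lambda^\theta.$$

Letting $\varepsilon\to0$ proves the asymptotic formula.

In particular, there is a $\lambda_0$ depending only on $\theta$ such that $\gamma_\theta(n,k)/\Lambda^\theta\in[1/2,2]$ whenever $\lambda\ge\lambda_0$. If $1\le\lambda\le\lambda_0$, then $k$ and $\Lambda$ are both $\Theta(\ln n)$, and (7) gives the upper bound. For large $n$, the lower bound follows from Lemma 3 with $b=2$ and $L=\lfloor\frac12\log_2n\rfloor$. For bounded $n$, it follows because every gap is at least one. $\square$

### 2.2 Optimizing under Many Side Constraints

When $k$ exceeds $\ln n$, the linear term in (7) dominates. We show that it is nearly best possible as long as $k$ is subpolynomial in $n$. The instance is a fractional hypergraph matching problem. It is related to the covering examples that Immorlica, Mahdian and Mirrokni [8] used against cross-monotonic cost sharing.

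**Theorem 2.** *For all positive integers $d$ and $p$,*

$$\gamma_1(p^{d+1},dp)\ge\frac{p^{d/(d+1)}}{d+1}.$$

*If $n\to\infty$ and $\ln n\le k\le n^{o(1)}$, then $k^{1-o(1)}\le\gamma_1(n,k)\le O(k)$.*

*Proof.* Use variables $x_{g,v}\ge0$ for $g\in[p]$ and $v\in\mathbb Z_p^d$, each with objective term $f(x)=x$. The polymatroid requires $\sum_vx_{g,v}\le1$ for each group $g$. For $\ell\in[d]$ and $r\in\mathbb Z_p$, side constraint $(\ell,r)$ requires the variables with $v_\ell=r$ to sum to at most one.

Let $w=\lceil p^{1/(d+1)}\rceil$ and $L=w^d$. Choose independent uniform elements $r_{\ell,j}\in\mathbb Z_p$ for $\ell\in[d]$ and $j\in[w]$. For $\sigma\in[w]^d$, put $v(\sigma)=(r_{1,\sigma_1},\dots,r_{d,\sigma_d})$. Let $a_t$ be the set of vectors $v(\sigma)$ for the first $t$ indices $\sigma$ in lexicographic order. A single group has value at most one, so condition (i) of Lemma 2 holds with $\eta=w^{-d}$.

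Let $\sigma$ be the $t$th index and take $q=p$. Obtain the chain $a^g$ by adding $g$ to $r_{\ell,\sigma_\ell}$ for every $\ell$. It has the distribution of $a$. The $p$ variables corresponding to $\sigma$ in these chains use each group and each side constraint exactly once. Thus $h(a^1_t,\dots,a^p_t)\ge p$.

Every earlier index $\sigma'$ has $\sigma'_\ell<\sigma_\ell$ for some $\ell$. In each chain, its variable therefore appears in one of the side constraints $(\ell,r_{\ell,j})$ with $j<\sigma_\ell$. There are at most $d(w-1)$ such constraints, so we may take $\zeta=d(w-1)/p$. Since $\eta+\zeta\le(d+1)p^{-d/(d+1)}$, Lemma 2 proves the first assertion.

For the second, take $d=\min\{\lfloor\ln k\rfloor,\lfloor\ln n/\ln k\rfloor-1\}$ and $p=\lfloor k/d\rfloor$. Then $d\to\infty$, $dp\le k$ and $p^{d+1}\le n$. The lower bound becomes $k^{1-o(1)}$, and the upper bound follows from (7). $\square$

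### 2.3 Objective Functions That Are Not Supermodular

We now remove the side constraints and consider, for $a\in\mathbb R_+^E$,

$$\phi(a)=\max\Big\{\sum_{i\in E}f_i(x_i,a_i):\ x\in P(z,E)\Big\}.\tag{8}$$

Theorem 2 of [7] states that $\phi$ is submodular if every $f_i$ is supermodular and concave in each argument. The next theorem measures how much depends on supermodularity.

**Theorem 3.** *Consider the instances of (8) with $|E|\le n$ in which each $f_i$ is nondecreasing in $a_i$ and satisfies $f_i(\cdot,a_i)\in\mathcal F_1$ for every $a_i$. The supremum of $\operatorname{gap}(\phi)$ over these instances is*

$$(1+o(1))\,\frac{\ln n}{\ln\ln n}.$$

*The lower bound holds for the polymatroid $\{x\ge0:\sum_ix_i\le1\}$ and the function $f_i(x_i,a_i)=\min\{a_ix_i,1\}$, which is concave in each argument.*

*Proof.* For the lower bound, take the stated instance with $n$ variables. Let $b=\lceil\ln n\rceil$ and $L=1+\lfloor\log_bn\rfloor$. Apply Lemma 2 with $Y=\mathbb R_+$ and the deterministic chain $0,1,b,\dots,b^{L-1}$.

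A single positive parameter gives value at most one, so we may take $\eta=1/L$. At step $t$, let $q=b^{t-1}\le n$. If $q$ parameters equal $s$ and the rest are zero, the optimal value is $\min\{s,q\}$. This is $q$ at step $t$ and at most $q/b$ at step $t-1$. Hence

$$\operatorname{gap}(\phi)\ge(1/L+1/b)^{-1}=(1-o(1))\ln n/\ln\ln n.$$

For the upper bound, discard the elements with $z_i=0$. Let $b>1$, $L=\lceil\log_bn\rceil$ and $s_{i,j}=z_ib^{-j}$. On $E'=E\times[L]$, define the rank function

$$z'(S)=z(\{i:(i,j)\in S\text{ for some }j\}).$$

A vector $y\ge0$ lies in $P(z',E')$ exactly when the sums $x_i=\sum_jy_{i,j}$ form a vector in $P(z,E)$. Put $w_{i,j}(a_i)=f_i(s_{i,j-1},a_i)/s_{i,j}$, and define

$$W(a)=\sum_{i\in E}f_i(s_{i,L},a_i)+\max\Big\{\sum_{i,j}w_{i,j}(a_i)y_{i,j}:\ y\in P(z',E'),\ y_{i,j}\le s_{i,j}\Big\}.$$

The first term is separable. Each $w_{i,j}$ is nondecreasing, so the map from $a$ to the weight vector preserves $\vee$ and $\wedge$. By Lemma 1(i), $W$ is submodular.

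Let $x$ be optimal in (8). If $x_i\le s_{i,L}$, then $f_i(x_i,a_i)\le f_i(s_{i,L},a_i)$. Otherwise, choose $j\in[L]$ with $s_{i,j}<x_i\le s_{i,j-1}$ and set $y_{i,j}=s_{i,j}$. This coordinate contributes $f_i(s_{i,j-1},a_i)\ge f_i(x_i,a_i)$. With all other coordinates zero, $y$ is feasible. Thus $\phi\le W$.

Conversely, $s_{i,L}\le z_i/n$, and the vector $(z_i/n)_{i\in E}$ lies in $P(z,E)$. The first term of $W$ is therefore at most $\phi(a)$. Now take any feasible $y$, and any $i$ with $x_i=\sum_jy_{i,j}>0$. Each $j$ with $s_{i,j-1}\le x_i$ contributes at most $f_i(x_i,a_i)$. For the other indices, concavity gives

$$w_{i,j}(a_i)=b\,\frac{f_i(s_{i,j-1},a_i)}{s_{i,j-1}}\le b\,\frac{f_i(x_i,a_i)}{x_i},$$

so together they contribute at most $b\,f_i(x_i,a_i)$. It follows that $W\le(1+L+b)\phi$. Choosing $b=\ln n/(\ln\ln n)^2$ completes the proof. $\square$

## 3 Two-Supplier Joint Replenishment Game

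We first recall the model in [7]. Each retailer in a set $N$ faces constant demand, with zero lead time and no backlogging. A joint order by a set $R$ costs $K(R)$, where $K$ is a rank function. If retailer $i$ orders every $T$ time units, its average holding cost is $H_iT$, with $H_i>0$. Intervals are chosen from $\Gamma=\{2^j\mathcal L:j\in\mathbb Z\}$, for a fixed base period $\mathcal L>0$. By equation (27) of [7], the optimal average cost of coalition $R$ is

$$V_1(R)=\max_{x\in P(K,N)}\ \sum_{i\in R}\ \inf_{T\in\Gamma}\Big(\frac{x_i}{T}+H_iT\Big).\tag{9}$$

Now add a second supplier, with its own rank function $K'$ and holding coefficients $H_i'>0$. These may differ from $H_i$, for instance because of payment terms or packaging. Define $V_2$ by (9) with the primed data. Each retailer uses one supplier, and a coalition chooses its cheapest assignment. The *two-supplier game* is

$$V(S)=\min_{R\subseteq S}\{V_1(R)+V_2(S\setminus R)\}.$$

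The next lemma turns the second supplier into additional constraints on the first supplier's polymatroid.

**Lemma 5.** *Let $c_i=H_i/H_i'$ and $\beta=3/\sqrt2$, and define*

$$\hat h(S)=\max\Big\{\sum_{i\in S}2\sqrt{H_ix_i}:\ x\in P(K,N),\ (c_ix_i)_{i\in N}\in P(K',N)\Big\}.$$

*Then $\hat h\le V\le\beta\hat h$.*

*Proof.* Let $Q_1=\{w\ge0:(w_i^2/(4H_i))_{i\in N}\in P(K,N)\}$, and define $Q_2$ using the primed data. Both sets are compact and convex, and are down-closed in $\mathbb R_+^N$. Write $\psi_s(p)=\max_{w\in Q_s}p^{\mathrm T}w$ for $s=1,2$, and let $1_S$ be the indicator vector of $S$. The substitution $w_i=2\sqrt{H_ix_i}$ shows that $\hat h(S)=\max_{w\in Q_1\cap Q_2}1_S^{\mathrm T}w$.

For $x_i>0$, the set $\Gamma$ contains a point within a factor $\sqrt2$ of $\sqrt{x_i/H_i}$. The infimum in (9) therefore lies between $2\sqrt{H_ix_i}$ and $\beta\sqrt{H_ix_i}$, and this also holds for $x_i=0$. Hence

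$$\psi_s(1_R)\le V_s(R)\le\frac\beta2\,\psi_s(1_R),\qquad s=1,2.\tag{10}$$

Every $w\in Q_1\cap Q_2$ satisfies $1_S^{\mathrm T}w\le\psi_1(1_R)+\psi_2(1_{S\setminus R})$ for all $R\subseteq S$. This gives $\hat h\le V$.

For the other inequality, the minimax theorem yields

$$\begin{aligned}\hat h(S)&=\max_{w\in Q_1,\,w'\in Q_2}\ \inf_{p\in\mathbb R^N}\{p^{\mathrm T}w+(1_S-p)^{\mathrm T}w'\}\\&=\inf_{p\in\mathbb R^N}\{\psi_1(p)+\psi_2(1_S-p)\}.\end{aligned}$$

Given $p$, let $R=\{i\in S:p_i\ge1/2\}$. Then $1_R\le2p^+$ and $1_{S\setminus R}\le2(1_S-p)^+$, where $p^+=p\vee0$. Each $\psi_s$ is nondecreasing and positively homogeneous, and $\psi_s(p^+)=\psi_s(p)$ because $Q_s$ is down-closed. By (10),

$$V(S)\le\beta\,[\psi_1(p)+\psi_2(1_S-p)].$$

Taking the infimum over $p$ proves the lemma. $\square$

Following [1], we say that the second supplier has *first order interaction* if $K'(R)=K_0'+\sum_{i\in R}K_i'$ for nonempty $R$. Here $K_0'>0$ is the major setup cost and the $K_i'\ge0$ are the minor setup costs.

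**Theorem 4.** *Among two-supplier games with at most $n$ retailers in which the second supplier has first order interaction, the supremum of $\operatorname{gap}(V)$ is*

$$\Theta\Big(\sqrt{\frac{\ln n}{\ln\ln n}}\Big).$$

*The lower bound holds even if the retailers are partitioned into regions, the first supplier charges one unit per region served by an order, and the second charges one unit per order.*

*Proof.* Under first order interaction, the second constraint in Lemma 5 is equivalent to

$$\sum_{i\in N}(c_ix_i-K_i')^+\le K_0'.\tag{11}$$

Let $h_1$ be the optimal value when (11) is replaced by $c_ix_i\le K_i'$ for all $i$. Let $h_2$ be the optimal value when it is replaced by $c^{\mathrm T}x\le K_0'$. Each replacement implies (11), so $\max\{h_1,h_2\}\le\hat h$.

Any $x$ feasible for $\hat h$ is the sum of the vectors with coordinates $\min\{x_i,K_i'/c_i\}$ and $(x_i-K_i'/c_i)^+$. These are feasible for $h_1$ and $h_2$, respectively. Since the square root is subadditive, $\hat h\le h_1+h_2$.

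The function $h_1$ is submodular, by Lemma 1(ii) applied to the terms $2\sqrt{H_i\min\{x_i,K_i'/c_i\}}$. The function $h_2$ has the form (2) with $k=1$ and $\theta=1/2$. If $W$ is submodular and $h_2\le W\le\alpha h_2$, then Lemma 5 gives

$$V\le\beta(h_1+W)\le\beta(1+\alpha)V.$$

Thus $\operatorname{gap}(V)\le\beta(1+\gamma_{1/2}(n,1))$, and Theorem 1 gives the upper bound.

For the lower bound, take the instance $h$ of Lemma 3 with $k=1$ and $\theta=1/2$, choosing $b$ and $L$ as in the proof of Theorem 1. Create a retailer for each variable and a region for each group. Let $K(R)$ count the regions that meet $R$, and set $K_0'=1$ and $K_i'=0$. For a retailer $i$ of level $t$, put $H_i=1/4$ and $H_i'=b^{t-1}/4$. Then $\hat h=h$. By Lemma 5,

$$\operatorname{gap}(V)\ge\operatorname{gap}(h)/\beta=\Omega\big(\sqrt{\ln n/\ln\ln n}\big).\qquad\square$$

We remark that Theorem 4 does not depend on the restriction to power-of-two policies. Federgruen and Zheng [5] showed that relaxing the intervals to arbitrary positive numbers gives a lower bound on the average cost of every policy. By weak duality, that lower bound is at least $\psi_s(1_R)$. Hence (10), and with it Theorem 4, remains valid when $V_s(R)$ is the infimum over all policies for supplier $s$. In particular, as long as each retailer uses one supplier, no choice of policies within a universal constant factor of optimal makes every two-supplier game submodular.

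## 4 Concluding Remarks

We have measured the cost of two departures from the setting of [7]. For normalized, nondecreasing concave objectives, adding one packing constraint gives a worst-case gap asymptotic to $\ln n/\ln\ln n$. So does replacing supermodularity by monotonicity in the parameter. Further side constraints initially cost very little: Theorem 1 gives the same leading term for every $k\le(\ln n)^{o(1)}$.

Several cases remain open. Theorem 2 leaves a factor $k^{o(1)}$ between the bounds, and does not determine the gap when $k$ is a fixed power of $n$. For the two-supplier game we have found the order of the gap but not its leading constant. Our upper bound for that game requires first order interaction at one supplier, and our example uses ratios $H_i'/H_i$ whose spread grows polynomially in $n$. It would be useful to know how the gap depends on that spread.

## References

[1] Anily, S. and Haviv, M. (2007). The cost allocation problem for the first order interaction joint replenishment model. *Operations Research*, 55(2), pp. 292–302.

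[2] Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N. and Roughgarden, T. (2012). Sketching valuation functions. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pp. 1025–1035.

[3] Böhm, M., Byrka, J., Lewandowski, M. and Marcinkowski, J. (2023). Submodularity gaps for selected network design and matching problems. arXiv:2305.10935.

[4] Chen, X., Long, D.Z. and Qi, J. (2021). Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Operations Research*, 69(1), pp. 1–12.

[5] Federgruen, A. and Zheng, Y.S. (1992). The joint replenishment problem with general joint cost structures. *Operations Research*, 40, pp. 384–403.

[6] Fotakis, D. (2008). On the competitive ratio for online facility location. *Algorithmica*, 50(1), pp. 1–57.

[7] He, S., Zhang, J. and Zhang, S. (2012). Polymatroid optimization, submodularity, and joint replenishment games. *Operations Research*, 60(1), pp. 128–137. Theorem and equation numbers refer to the manuscript of June 30, 2011.

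[8] Immorlica, N., Mahdian, M. and Mirrokni, V.S. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4(2), Article 24.

[9] Patton, K., Russo, M. and Singla, S. (2023). Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548.

[10] Shapley, L.S. (1971). Cores of convex games. *International Journal of Game Theory*, 1, pp. 11–26.
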